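# Tight Approximation Guarantees for Flexible Near-Optimal Policies

Claude

*Autonomous unpublished manuscript*

Preprint, January 2027

**Abstract.** A decision support system can recommend an optimal action together with alternatives, provided that no way of choosing among them loses more than a stated amount. Existing methods select the alternatives by exact search or by heuristics with no guarantee on how many are kept. We determine how well this selection can be approximated in a known Markov decision process with horizon $T$. For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm stays within $1+\varepsilon$ times the loss limit and retains a $2^{-O(\sqrt{\log T})}$ fraction of the maximum weighted flexibility. The approximation ratio is smaller than every power of $T$ and does not depend on the numbers of states and actions. It is also optimal up to the constant in the exponent. Attaining a ratio of $2^{c\sqrt{\log T}}$ is NP-hard for some $c>0$, even with unit weights, two actions per state, and a loss limit relaxed by the same factor. The algorithm decomposes the unknown optimal loss function across time scales, recovers one scale by semidefinite programming, and combines recommendations from different periods. The ratio becomes nearly linear in $T$ if the loss limit must hold exactly, if transition probabilities range over intervals, or if recommendations may omit the given optimal policy.

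## 1. Introduction

A Markov decision process (MDP) usually yields one recommended action per state. The person who acts on that recommendation may have good reasons to prefer another action, such as a patient's concern about side effects. A set-valued policy leaves room for these reasons by listing several actions at each state. It is acceptable when every sequence of listed choices remains close to optimal.

Fard and Pineau (2011) posed the problem of making these lists as large as possible. Song and Marrero (2026) study a weighted version under model uncertainty. Their construction starts from a seed policy and adds actions while a loss certificate holds. The result is safe, but it can be much smaller than the best safe extension of the same seed. Even for one known model, it has remained unclear how much of the available flexibility an efficient method can find. We answer this question for finite horizons when the seed is an optimal policy.

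### 1.1. Interactions among Alternatives

Consider a treatment plan with $T$ visits and loss limit $\delta$. At each visit, the patient could pause treatment for one period or switch permanently to another regimen. Suppose each choice costs $\delta$. Offering the pause at the first visit rules out every later alternative. The switch can be offered at all $T$ visits, since it can be used only once.

The cost of offering an action therefore depends on where it leads and on what is offered there. With stochastic transitions, an alternative can also steer the process toward states that the optimal policy almost never reaches. These effects act over many time scales at once, and they determine the approximation ratio.

### 1.2. Contributions

1. We give a polynomial-time algorithm with approximation ratio $2^{O(\sqrt{\log T})}$ that exceeds the loss limit by an arbitrarily small fixed percentage. It allows arbitrary rewards, transitions, and weights. To our knowledge, no ratio better than the elementary $O(T)$ was previously available.

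2. We prove a matching NP-hardness bound of $2^{\Omega(\sqrt{\log T})}$. The bound holds for unweighted action counts and survives a large relaxation of the loss limit.

3. We show that three hypotheses of the algorithm cannot be dropped. These are the slack in the loss limit, the known transition probabilities, and the inclusion of a given optimal policy.

### 1.3. Organization of the Paper

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 states the results and describes the algorithm. Section 5 discusses their scope. The electronic companion contains all proofs.

## 2. Related Literature

### 2.1. Set-Valued Policies and Permissive Control

Fard and Pineau (2011) maximize the number of recommended actions in a known MDP, using a mixed-integer program and an exponential-time search. They work with a multiplicative loss limit, note the additive version, and leave the complexity open. Tang et al. (2020) learn near-optimal action sets without a model. Neither paper bounds the size of an efficiently computed policy relative to the maximum.

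Dräger et al. (2015) prove that weighted permissive synthesis is NP-hard and give mixed-integer formulations. Huynh et al. (2025) develop such formulations for interval MDPs. Their requirements concern one initial state, whereas ours applies at every state.

### 2.2. Flexibility under Model Uncertainty

Song and Marrero (2026) is the closest earlier work. We use their statewise additive loss, weighted objective, and view of construction as augmentation of a seed. They prove NP-hardness of the weighted problem by a knapsack reduction and list unweighted cardinality as an open question. Their augmentation procedure guarantees inclusion maximality within a certified family. Our guarantee compares the output with the largest safe extension.

Under model uncertainty, even checking a single policy is hard (Song and Marrero 2026, Engelen et al. 2026). In a known model, checking is easy, and the difficulty lies entirely in selecting the alternatives.

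### 2.3. Related Techniques

We use the maximum principle and the sweeping of superharmonic functions from Markov chain potential theory (Kemeny et al. 1976). Our stopping construction is in the spirit of the martingale decomposition of Gundy (1968). Gaussian projection followed by truncation is familiar from Grothendieck's inequality (Alon and Naor 2006). Our random periodic functions resemble the features of Rahimi and Recht (2007), and their role is similar to that of orthogonal separators (Chlamtac et al. 2006). The lower bound adapts gap amplification by graph products (Garey and Johnson 1979).

## 3. Problem Setting

### 3.1. Decision Model and Policies

Decisions occur at epochs $0,\ldots,T-1$, where $T\ge2$. Each state records its epoch. Action $a$ at state $s$ earns $r(s,a)$ and leads to state $s'$ of the next epoch with probability $P(s'\mid s,a)$. Terminal rewards are included in the last epoch. The model is finite, rational, and explicitly given. A discount factor $\gamma<1$ is represented by diverting probability $1-\gamma$ to a path of zero-reward states with one action each.

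Let $V^\star$ be the optimal value function. The one-step loss is
$$\ell(s,a)=V^\star(s)-r(s,a)-\sum_{s'}P(s'\mid s,a)V^\star(s')\ge0 .$$

### 3.2. Set-Valued Recommendations and Performance Loss

A set-valued policy $\Pi$ assigns a nonempty action set $\Pi(s)$ to each state. A policy is *compliant* if it uses only these actions. The loss $\mathcal L_s(\Pi)$ is the largest shortfall of a compliant policy from $V^\star(s)$. It equals the largest expected sum of one-step losses, so
$$\mathcal L_s(\Pi)=\max_{a\in\Pi(s)}\Big\{\ell(s,a)+\sum_{s'}P(s'\mid s,a)\mathcal L_{s'}(\Pi)\Big\}.\tag{1}$$
This recursion also covers randomized and history-dependent choices. We call $\Pi$ *$\delta$-safe* if $\mathcal L_s(\Pi)\le\delta$ at every state, where $\delta>0$.

### 3.3. Flexibility Objective

Fix a deterministic policy $\pi$ that is optimal from every state. An *alternative* is a pair $e=(s,a)$ with $a\ne\pi(s)$. It has a weight $\kappa_e>0$. A set $F$ of alternatives is $\delta$-safe if the policy recommending both $\pi$ and $F$ is $\delta$-safe. The maximum flexibility is
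$$\mathrm{OPT}(\delta)=\max\{\kappa(F):F\text{ is }\delta\text{-safe}\},\qquad \kappa(F)=\sum_{e\in F}\kappa_e .$$
Counting the actions of $\pi$ as well would add a constant to every solution and preserve our approximation guarantee.

The alternatives of any one epoch with $\ell(e)\le\delta$ form a $\delta$-safe set. Choosing the heaviest such set gives the elementary ratio $T$.

## 4. Solution Methods and Theoretical Analysis

We first state the two main theorems. We then describe the relaxation and rounding behind the algorithm and examine its hypotheses. Logarithms have base two unless written as $\ln$.

### 4.1. The Approximation Ratio

**Theorem 1 (Subpolynomial approximation).** *There is an absolute constant $c_1$ and a randomized algorithm with the following property. Given an instance and $\varepsilon\in(0,1)$, it runs in time polynomial in the input size and $1/\varepsilon$. It always returns a $(1+\varepsilon)\delta$-safe set $F$, and*
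$$\mathbb E\,\kappa(F)\ \ge\ \big(\varepsilon\,2^{-\sqrt{\log T}}\big)^{c_1}\,\mathrm{OPT}(\delta).$$

**Theorem 2 (Matching hardness).** *There is an absolute constant $c_2>0$ such that the following holds for every sufficiently large fixed $T$, with $\alpha=2^{c_2\sqrt{\log T}}$. Given an instance and a number $w$, it is NP-hard to distinguish*
$$\mathrm{OPT}(\delta)\ge w\qquad\text{from}\qquad \mathrm{OPT}(\alpha\delta)<w/\alpha .$$
*This holds with unit weights, rewards in $\{0,-1\}$, at most two actions per state, and a unique optimal policy.*

For every fixed $\varepsilon$, the best ratio attainable in randomized polynomial time is therefore $2^{\Theta(\sqrt{\log T})}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The same conclusion holds for every allowed loss between $(1+2^{-\sqrt{\log T}})\delta$ and $2^{c_2\sqrt{\log T}}\delta$.

### 4.2. Potentials and Time Blocks

Set
$$L=\max\{32,\lceil\sqrt{\log T}\rceil,\lceil\log(16/\varepsilon)\rceil\},\qquad \Lambda=2^L .$$
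Then $T\le\Lambda^L$, and Theorem 1 allows us to lose a factor $\Lambda^{O(1)}$ in weight.

We group alternatives into *loss classes* $\{e:\ell_0\le\ell(e)<(1+1/\Lambda)\ell_0\}$, where $\ell_0=(\delta/T)(1+1/\Lambda)^i\le\delta$ and $i\ge0$. Within a class, loss is nearly proportional to the number of alternatives used. Call $F$ *$b$-bounded* if every compliant policy uses at most $b$ alternatives in expectation from every state. A $\delta$-safe subset of a class is $k$-bounded for $k=\delta/\ell_0\in[1,T]$.

A *node* is a state-action pair. The *baseline chain* $(X_t)$ moves from node $(s,a)$ to node $(s',\pi(s'))$ with probability $P(s'\mid s,a)$. For a function $\phi$ on nodes, let $\mathsf P\phi$ be its expected next value, with $\mathsf P\phi=0$ at the last epoch. A *potential* is a function with $\phi\ge0$ and $\phi\ge\mathsf P\phi$. The *anchor* of an alternative $e=(s,a)$ is $\bar e=(s,\pi(s))$. The *margin* of $\phi$ at $e$ is
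$$\nabla_e\phi=\phi(\bar e)-\phi(e).$$

**Proposition 1 (Potential certificates).** *A set $F$ is $b$-bounded if and only if some potential satisfies $\nabla_e\phi\ge1$ and $\phi(\bar e)\le b$ for all $e\in F$. Such a potential can be computed with $\phi\le b$ everywhere and $\phi=\mathsf P\phi$ away from the anchors of $F$.*

For $0\le j\le L$, a *$j$-block* consists of the nodes whose epochs lie in one interval $[i\Lambda^j,(i+1)\Lambda^j)$. The blocks form a tree in which each parent has at most $\Lambda$ children. The root contains all nodes, and each leaf is one epoch. For a block $I$, let $H_I\phi(x)$ be the expected value of $\phi$ at the last epoch of $I$ when the chain starts at $x$. Set $H_I\phi=0$ after $I$.

### 4.3. A Semidefinite Relaxation

Fix a loss class $E_0$ and its value of $k$. The relaxation has two parameters. One is a scale $m\in\{0,\ldots,L\}$. The other is a level $c$, equal either to $k$ or to a power of $\Lambda$ in $[\Lambda^{-2},k]$. Put
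$$\eta=\frac{1-1/\Lambda}{k},\qquad \theta=\frac1{\Lambda^2c}.$$

Each $e\in E_0$ has a vector $y_e$, and $z_e=\|y_e\|^2$ is its fractional inclusion. Each $m$-block $I$ has a scalar potential $\psi_I$ and a vector-valued function $v_I=H_Iv_I$. Program $\mathrm{SDP}(m,c)$ maximizes $\sum_e\kappa_ez_e$ subject to
$$z_e\le1,\qquad z_e\le\psi_I(\bar e),\qquad 0\le\langle y_e,v_I(x)\rangle\le z_e,\tag{2}$$
$$\langle y_e,\nabla_ev_I\rangle\ge\eta\,\langle y_e,v_I(\bar e)\rangle+\theta z_e\tag{3}$$
for all $I$, $e\in E_0\cap I$, and $x\in I$, together with
$$\sum_I\big(H_I\|v_I\|^2+\psi_I\big)\le 2\Lambda^2k/c\quad\text{at every node}.\tag{4}$$
These constraints are linear in the potentials and the Gram matrix of the vectors. The program has polynomial size.

**Proposition 2 (One time scale suffices).** *If $F^\star\subseteq E_0$ is $k$-bounded, then some $\mathrm{SDP}(m,c)$ has value at least $\Lambda^{-5}\kappa(F^\star)$.*

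The proof splits the potential of $F^\star$ into bounded martingales, one for each scale. At some scale, the ratio of margin to value is almost as good as for the whole potential. Constraint (3) records this ratio, which is why the loss limit needs only a small relaxation.

### 4.4. Rounding and Construction

We say that a subset of $F$ can be *sampled at rate $q$* if a polynomial-time procedure returns a random subset containing each $e\in F$ with probability at least $q$.

**Proposition 3 (Rounding).** *Take a feasible solution of $\mathrm{SDP}(m,c)$ and $z\in[1/(2T),1]$. A $(1+11/\Lambda)k$-bounded subset of $\{e:z_e\ge z\}$ can be sampled at rate $\Lambda^{-O(1)}z$.*

The rounding first builds a bounded set within each block. These sets may conflict, because an alternative can lead to more alternatives in later blocks. We therefore keep a sparse random collection of blocks. If later blocks have little effect on an alternative's margin, that alternative survives. If their effect is large, we reverse its sign at random and use it as a new certificate of lower total cost. This replacement can occur only $O(L)$ times.

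**Algorithm 1 (Flexible augmentation of an optimal policy).** Discard all alternatives with $\ell(e)>\delta$. Then perform one of the following steps, each with probability $1/3$.

1. Return all alternatives with $\ell(e)<\delta/T$.
2. Return the remaining alternatives of one uniformly random epoch.
3. Draw uniformly a loss class, a pair $(m,c)$, and a power of two $z\in[1/(2T),1]$. Solve $\mathrm{SDP}(m,c)$ and return the sample from Proposition 3.

### 4.5. Limits of the Guarantee

The next proposition removes each hypothesis in turn. In an interval MDP, safety is required under every admissible transition model.

**Proposition 4 (Role of the hypotheses).** *Fix $\zeta>0$, and let $\alpha,C\ge1$. Each task below is NP-hard with unit weights.*

*(i) Find a $\delta$-safe set of size at least $\mathrm{OPT}(\delta)/T^{1-\zeta}$.*

*(ii) In an interval MDP where $\pi$ is optimal under every model, find a $C\delta$-safe set of size at least $\mathrm{OPT}(\delta)/\alpha$, where $\alpha C\le T^{1-\zeta}$.*

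*(iii) When set-valued policies need not contain $\pi$, find a $C\delta$-safe policy with at least $1/\alpha$ times as many actions as the largest $\delta$-safe policy, where $T$ is fixed and $\alpha C\le T/30$.*

## 5. Discussion and Conclusions

Two modest design choices change the difficulty of offering alternatives. If the recommendations retain a given optimal policy and the loss limit has a small tolerance, the best attainable ratio falls from nearly $T$ to $2^{\Theta(\sqrt{\log T})}$. The square root has the same origin in both theorems. About $\sqrt{\log T}$ well-separated time scales fit into the horizon, and each costs a constant factor.

The results are asymptotic. We have not optimized the constants or run experiments, and we claim no practical advantage at short clinical horizons. The algorithm assumes one known model and a common loss limit at all states. Proposition 4(ii) rules out a comparable guarantee for general interval uncertainty. We do not know the best ratio for a fixed number of models. Stationary recommendations in models with cycles also remain outside our analysis, because the rounding treats different periods differently.

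---

# Electronic Companion

Appendix A proves the potential characterization and three supporting lemmas. Appendix B establishes the approximation guarantee. Appendix C proves the hardness results.

## Appendix A: Potentials and Supporting Lemmas

### A.1. Notation and computational conventions

Write $I_j(e)$ for the $j$-block containing $e$. A function is *harmonic on $I$* if $\phi=\mathsf P\phi$ at every node of $I$ before the last epoch of $I$. It is *superharmonic on $I$* if $\phi\ge\mathsf P\phi$ there. Inequalities between functions hold at every node. Norms of random variables are $L^2$ norms.

Let $h_I^F(x)$ be the probability that the baseline chain started at $x$ visits an anchor of $F\cap I$, counting the starting node. This function is a potential. Stopping at the first anchor gives two facts.

- **(H1)** If a potential $\psi$ is at least $c$ at the anchors of $F\cap I$, then $c\,h_I^F\le\psi$.
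- **(H2)** A nonnegative upper bound on a sum $\sum_Ih_I^F$ holds everywhere if it holds at the anchors of $F$ in the blocks being summed.

Subsets of $b$-bounded sets are $b$-bounded. A nonempty $b$-bounded set has $b\ge1$. Sampling rates multiply when procedures are composed.

As usual for semidefinite rounding, we describe the algorithm in exact real arithmetic. The thresholds and upper bounds that it uses are polynomially related to $T\Lambda$, so inverse-polynomial accuracy suffices. The output can be checked exactly by (1) and replaced by the empty set if the check fails. Safety thus never depends on numerical precision.

### A.2. Potential certificates

*Proof of Proposition 1.* Let $N(s)$ be the largest expected number of alternatives used from $s$. It satisfies (1) with cost one on $F$ and cost zero on $\pi$.

Suppose $N\le b$. Set $\phi(s,\pi(s))=N(s)$, and set $\phi(e)=\sum_{s'}P(s'\mid e)N(s')$ for every alternative $e$. The recursion gives all the stated properties.

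Conversely, replace a given potential by $\min\{\phi,b\}$. It remains a potential, and its margins on $F$ do not decrease. Backward induction then gives $N(s)\le\phi(s,\pi(s))\le b$. $\square$

We use two consequences for $F\subseteq I$. The potential just constructed satisfies $\phi\le b\,h_I^F$. Also, if $u$ is harmonic on $I$, takes values in $[0,c]$, and has margins at least $\mu>0$ on $F$, then $F$ is $(c/\mu)$-bounded. The certificate is $H_Iu/\mu$.

### A.3. Projection within a block

**Lemma EC.1 (Gaussian projection).** *Let $u$ be a Hilbert-valued harmonic function on a block $I$ with $\|u\|\le c\le\Lambda^{2L}$. Suppose $\|\nabla_eu\|\ge1$ for all $e\in F\subseteq I$. Then a $\Lambda c$-bounded subset of $F$ can be sampled at rate $1/5$.*

*Proof.* We may assume $F\neq\varnothing$, so $c\ge1/2$. Let $g$ be a standard Gaussian vector on the span of the values of $u$, and put $Z=\langle g,u\rangle$. Let $Z'$ be $Z$ clipped to $[-R,R]$, where $R=c\sqrt{2\ln(80c)}$. Put $Y=H_IZ'$.

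At each node, $\mathbb E|Z-Z'|\le c\exp(-R^2/2c^2)=1/80$. Since $Z=H_IZ$ on $I$, we have $\mathbb E|\nabla_eZ-\nabla_eY|\le1/40$. This difference exceeds $1/4$ with probability at most $1/10$.

The variable $\nabla_eZ$ is a centered Gaussian with variance at least one. It is at least $1/2$ with probability above $3/10$. Hence $\nabla_eY\ge1/4$ with probability at least $1/5$.

Keep the alternatives for which this occurs. The harmonic function $Y+R$ takes values in $[0,2R]$, so the retained set is $8R$-bounded. Finally, $8R\le\Lambda c$. $\square$

### A.4. Decomposition across time scales

**Lemma EC.2 (Stopped decomposition).** *Let $m\le L$, $c_0>0$, and $C\le c_0\Lambda^{3L}$. For each $m$-block $J$, let $\Theta_J$ be a potential and $f_J$ a Hilbert-valued function on $J$. Suppose $\sum_J\Theta_J\le C$ and*
$$\|f_J-\mathsf Pf_J\|\le\Theta_J-\mathsf P\Theta_J$$
*at the nodes of $J$ before its last epoch. Write $f$ for the function equal to $f_J$ on each $J$.*

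*A* profile *is a sequence $c_1\le\cdots\le c_m$ from $\{c_0,c_0\Lambda,\ldots,c_0\Lambda^{3L}\}$. There are at most $\Lambda^4$ profiles. Each alternative can be assigned a profile so that the following holds. Given a profile, one can compute its set $F$ of alternatives and a harmonic function $u_I$ on each block $I$ of scale at most $m$, with these properties.*

*(a) Every value of $u_I$ is a convex combination of values of $f$. For $e\in F$,*
$$u_{I_0(e)}(\bar e)=f(\bar e),\qquad u_{I_0(e)}(e)=\mathbb E_ef(X_\tau)$$
*for a stopping time $\tau$ with $X_\tau\in I_m(e)$.*

*(b) Let $j<m$. For a $j$-block $I$ with parent $J$, put $d_I=u_I-u_J$ on $I$. Then $\|d_I\|\le c_{j+1}$, and $\sum_IH_I\|d_I\|\le\Lambda C$ over the $j$-blocks. If $f_J=\Theta_J$ on every $m$-block, then $d_I\ge0$.*

*(c) If $j<m$ and $c_{j+1}>c_0$, then $c_{j+1}\sum_Ih_I^F\le\Lambda^2C$ over the $j$-blocks.*

*Proof.* We pass pairs of functions down the block tree and stop the chain where the remaining potential is small.

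*Construction.* Fix a profile. Each $m$-block starts with its given pair. When a $j$-block $I$ has received $(f_I,\Theta_I)$, define on $I$
$$u_I=H_If_I,\qquad q_I=\Theta_I-H_I\Theta_I .$$
If $j\ge1$, let $A_I=\{x\in I:q_I(x)\le c_j\}$. This set contains the last epoch of $I$. Let $S_I\phi(x)$ be the expected value of $\phi$ at the first visit to $A_I$, counting the starting node. Each child of $I$ receives the restriction of $(S_If_I,S_I\Theta_I)$.

The operator $S_I$ is linear, preserves values on $A_I$, and fixes harmonic functions. If $\phi$ is superharmonic on $I$, optional stopping gives $S_I\phi\le\phi$. The function $S_I\phi$ is then superharmonic as well. It is harmonic off $A_I$, and on $A_I$ it satisfies $S_I\phi=\phi\ge\mathsf P\phi\ge\mathsf PS_I\phi$ before the last epoch.

By induction, $\Theta_I+\langle w,f_I\rangle$ is superharmonic on $I$ whenever $\|w\|\le1$. Therefore
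$$\|f_I-u_I\|\le q_I.\tag{EC.1}$$

*Profiles and part (a).* The function $q_{I_j(e)}$ depends only on $c_{j+1},\ldots,c_m$. We define the profile of $e$ from the top down, taking $c_j$ to be the smallest grid value that is at least $q_{I_j(e)}(\bar e)$. Then $\bar e\in A_{I_j(e)}$ for all $j\ge1$.

This sequence is a profile. At the top scale, $q_J\le C$. If $I\subseteq J$ are consecutive blocks containing $e$, superharmonicity gives
$$q_I(\bar e)\le S_J\Theta_J(\bar e)-H_J\Theta_J(\bar e)=q_J(\bar e).$$

A $0$-block has one epoch, so $u_{I_0(e)}=S_{I_1(e)}\cdots S_{I_m(e)}f$. These operators preserve the value at $\bar e$. Their composition evaluates $f$ after successive stopping times. This proves (a).

*A bound on the remainders.* Extend each $q_I$ by zero after $I$ and by $q_I=\mathsf Pq_I$ before $I$. The extension is a potential. We claim that, at each scale,
$$\sum_Iq_I\le C.\tag{EC.2}$$
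At scale $m$, this follows from $q_J\le\Theta_J$.

Now consider a block $J$, its children, and a starting node $x\in J$. The sequence $\mathbb E_xS_J\Theta_J(X_t)$ is nonincreasing within $J$. The nonzero values $q_I(x)$ of the children are its decreases over disjoint time intervals. Their sum is at most its total decrease, which is at most $q_J(x)$. The inequality extends to earlier nodes by taking expectations. This proves (EC.2).

*Parts (b) and (c).* For a $j$-block $I$ with parent $J$, we have $d_I=H_IS_J(f_J-u_J)$. By (EC.1),
$$\|d_I\|\le H_IS_Jq_J,\qquad 0\le S_Jq_J\le\min\{c_{j+1},q_J\}.$$
Thus $\|d_I\|\le c_{j+1}$ and $H_I\|d_I\|\le q_J$. Each parent has at most $\Lambda$ children, so (EC.2) bounds the sum in (b). When $f=\Theta$, we have $d_I=H_IS_Jq_J\ge0$.

If $c_{j+1}>c_0$, then $q_J>c_{j+1}/\Lambda$ at the anchors of $F\cap J$. Fact (H1) gives $c_{j+1}h_I^F\le\Lambda q_J$ for each child $I$. Summing proves (c). $\square$

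### A.5. Combining blocks

Call $F$ *$(j,b,C)$-local* if $F\cap I$ is $b$-bounded for every $j$-block $I$ and $b\sum_Ih_I^F\le C$.

**Lemma EC.3 (Combination).** *Let $F$ be $(j_0,b,C)$-local. Suppose $b\le B\le C$ and $B\le2T$. Then a $(1+3/\Lambda)B$-bounded subset of $F$ can be sampled at rate $\Lambda^{-O(1)}B/C$.*

*Proof.* We thin the blocks, make their visit counts regular, and then remove the interference between them.

*Thinning.* Keep each $j_0$-block independently with probability $B/C$. Let $F_1$ consist of the alternatives in kept blocks that satisfy $b\sum_{I\text{ kept}}h_I^F(\bar e)\le3B$. The block of $e$ contributes $b\le B$, and the others contribute at most $B$ in expectation. Markov's inequality gives sampling rate $B/(2C)$. By (H2), $b\sum_Ih_I^{F_1}\le3B$ everywhere.

*Regular visit counts.* For a block $J$ of scale at least $j_0$, let $N_J$ be the sum of $h_I^{F_1}$ over the $j_0$-blocks in $J$. For $e\in F_1$, round $N_{I_i(e)}(\bar e)$ down to a power $n_i$ of $\Lambda$. Then
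$$1=n_{j_0}\le\cdots\le n_L\le\min\{T,3B/b\}.$$
There are at most $\binom{2L}{L}\le\Lambda^2$ such sequences. Choose one uniformly, and let $F_2$ contain the alternatives with that sequence.

For a $j$-block $I$, fact (H1) gives $n_jh_I^{F_2}\le N_I$. For an $i$-block $J$, we have $N_J<\Lambda n_i$ at the anchors of $F_2\cap J$. Fact (H2) now yields, for $j_0\le j\le i$,
$$\sum_{j\text{-blocks }I\subseteq J}h_I^{F_2}\le\Lambda n_i/n_j.\tag{EC.3}$$

*The iteration.* After $r$ rounds, we hold a set $G\subseteq F_2$ and a scale $j$. The invariant is that $G\cap I$ is $\beta$-bounded for every $j$-block $I$, where $\beta=bn_j/\Lambda^r$. Initially $G=F_2$, $j=j_0$, and $r=0$. We always have $\beta\le B$. A nonempty $G$ requires $\beta\ge1$, and hence $r\le L+1$. We stop if $G$ becomes empty.

Let $\phi_I\le\beta h_I^{F_2}$ be the potential of $G\cap I$ from Proposition 1. Let $\xi_I$ be independent Bernoulli variables with mean $p=\Lambda^{-12}$. For $j\le i<L$ and an $i$-block $J$, define
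$$u_J=\sum\xi_I\phi_I,$$
where the sum covers the $j$-blocks that lie after $J$ and inside the parent of $J$. We view $u_J$ as an $L^2$-valued function. It is harmonic on $J$.

Put $\beta'=bn_i/\Lambda^{r+1}$. Applying (EC.3) to the siblings of $J$ shows that these $\phi_I$ sum to at most $\Lambda^3\beta'$. Thus $0\le u_J\le\Lambda^3\beta'$ and $\mathbb Eu_J\le p\Lambda^3\beta'$, which gives
$$\|u_J\|\le\sqrt p\,\Lambda^3\beta'=\Lambda^{-3}\beta'.$$

Call $e\in G$ *disturbed at scale $i$* if $\|\nabla_eu_{I_i(e)}\|\ge\Lambda^{-2}$. In each round, choose scale $i\in\{j,\ldots,L-1\}$ with probability $2^{-(i-j+2)}$, and finish with the remaining probability. The probability of finishing is at least $1/2$.

If scale $i$ is chosen, keep the alternatives disturbed at that scale. In each $i$-block $J$, apply Lemma EC.1 to $\Lambda^2u_J$ with $c=\beta'/\Lambda$. Each disturbed alternative survives with probability at least $1/5$. The survivors are $\beta'$-bounded in every $i$-block, which is the invariant for the next round.

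*Finishing.* Draw the variables $\xi_I$ and put $\Psi=\sum_I\xi_I\phi_I$. Return the alternatives of $G$ with
$$\nabla_e\Psi\ge1-1/\Lambda,\qquad \Psi(\bar e)\le(1+1/\Lambda)B .$$
Proposition 1 shows that this set is $(1+3/\Lambda)B$-bounded.

Suppose $e\in G\cap I$ is disturbed at no scale. Potentials of earlier blocks vanish at its epoch, so
$$\nabla_e\Psi=\xi_I\nabla_e\phi_I+\sum_{i=j}^{L-1}\nabla_eu_{I_i(e)} .$$
The last sum has norm at most $L\Lambda^{-2}$. Its absolute value exceeds $1/\Lambda$ with probability at most $1/4$. By (EC.3), later blocks contribute at most $p\beta\Lambda n_L/n_j\le3p\Lambda B$ to $\mathbb E\Psi(\bar e)$. Their contribution exceeds $B/\Lambda$ with probability at most $1/4$. Both events are independent of $\xi_I$. Hence finishing returns $e$ with probability at least $p/2$.

*The sampling rate.* We claim that an alternative present at scale $j$ after $r$ rounds is returned with probability at least
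$$\tfrac p4\,20^{-(L+1-r)}\,2^{-(L-j)} .$$
For an undisturbed alternative, the probability is at least $p/4$. An alternative disturbed at scale $i$ enters the next round at that scale with probability at least $2^{-(i-j)}/20$. This is impossible when $r=L+1$. Downward induction on $r$ proves the claim. The displayed bound is $\Lambda^{-O(1)}$. $\square$

## Appendix B: Proofs of the Approximation Guarantee

### B.1. Value of the relaxation

*Proof of Proposition 2.* Let $0\le\phi\le k$ be the potential of $F^\star$. Apply Lemma EC.2 at top scale $L$, with $f=\Theta=\phi$, $C=k$, and $c_0=\Lambda^{-3}$. For the root block, put $d_I=u_I$, and put $c_{L+1}=k$. Every $d_I$ takes values in $[0,k]$.

Fix $e\in F^\star$ and use the functions of its profile. Telescoping, part (a), and optional stopping give
$$\sum_{j=0}^Ld_{I_j(e)}(\bar e)=\phi(\bar e)\le k,\qquad \sum_{j=0}^L\nabla_ed_{I_j(e)}=\phi(\bar e)-\mathbb E_e\phi(X_\tau)\ge1 .$$
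Since $1-\eta k=1/\Lambda$ and $L+1\le\Lambda$, some scale $m$ satisfies
$$\nabla_ed_{I_m(e)}\ge\eta\,d_{I_m(e)}(\bar e)+\Lambda^{-2}.\tag{EC.4}$$

There is a nonempty set $F\subseteq F^\star$ with a common profile, a common $m$, and $\kappa(F)\ge\Lambda^{-5}\kappa(F^\star)$, unless $F^\star$ is empty. Inequality (EC.4) implies $c_{m+1}\ge\Lambda^{-2}>c_0$. Set $c=\min\{c_{m+1},k\}$ and take the one-dimensional solution
$$y_e=\mathbf 1\{e\in F\},\qquad v_I=H_Id_I/c,\qquad \psi_I=h_I^F .$$

Because $0\le v_I\le1$, constraint (2) holds. Constraint (3) follows from (EC.4). For $m<L$, constraint (4) follows from $v_I^2\le v_I$ and parts (b) and (c). For $m=L$, its left side is at most two. $\square$

### B.2. Rounding the relaxation

*Proof of Proposition 3.* We pass the vectors through a random periodic function, decompose the result, and obtain a local set in each of three cases.

*Step 1: random features.* Fix a twice continuously differentiable function $\chi:\mathbb R\to[0,1]$ of period one with $|\chi''|\le\Lambda^5$. In each period, let it equal one on an interval of length $1/\Lambda$ and vanish outside an interval of length $1/\Lambda+1/\Lambda^2$. A piecewise quintic function suffices. Its mean $\bar\chi$ and variance $\nu$ over one period satisfy
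$$\bar\chi\ge1/\Lambda,\qquad \nu\ge(1-3/\Lambda)\bar\chi\ge1/(2\Lambda).\tag{EC.5}$$

Let $g$ be a standard Gaussian vector, and let $U$ be independent and uniform on $[0,1]$. For each $m$-block $J$, put
$$V_J=\Lambda^5v_J/\sqrt z,\qquad f_J(x)=\chi(\langle g,V_J(x)\rangle+U),\qquad \Theta_J=\Lambda^5\big(H_J\|V_J\|^2-\|V_J\|^2\big).$$
We view $f_J$ as an $L^2$-valued function. Each value has mean $\bar\chi$ and variance $\nu$. Inner products between values are one-dimensional Gaussian integrals of the autocorrelation of $\chi$, so they can be computed to the required accuracy.

Since $V_J=H_JV_J$, Jensen's inequality shows that $\Theta_J$ is a potential. Expand $\chi$ to first order over one transition within $J$. The linear term averages to zero, and $\|\langle g,a\rangle^2\|=\sqrt3\|a\|^2$ for every vector $a$. Therefore
$$\|f_J-\mathsf Pf_J\|\le\tfrac{\sqrt3}2\Lambda^5\big(\mathsf P\|V_J\|^2-\|V_J\|^2\big)\le\Theta_J-\mathsf P\Theta_J .$$
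Constraint (4) gives $\sum_J\Theta_J\le C:=2\Lambda^{17}k/(cz)$.

Put $\mu=\eta+\theta/2$ and $c_0=\mu\Lambda^{-5}$. From $\Lambda^{-2}\le c\le k$, we obtain
$$\mu\le\min\{2,\,2\Lambda^2\theta\},\qquad C/\mu\le4\Lambda^{19}k/z.\tag{EC.6}$$
In particular, $C/c_0\le8\Lambda^{24}T^2\le\Lambda^{3L}$. Apply Lemma EC.2 and choose a profile uniformly. Let $F$ contain the alternatives of $E_0$ that have this profile and satisfy $z_e\ge z$.

*Step 2: a margin that survives stopping.* Fix $e\in F$ and its $m$-block $J$. Define
$$\lambda(x)=\langle y_e,v_J(x)\rangle/z_e=\langle n,V_J(x)\rangle,\qquad n=\frac{\sqrt z}{\Lambda^5z_e}\,y_e .$$
Then $\|n\|\le\Lambda^{-5}$. By (2) and (3), $\lambda$ is harmonic on $J$, takes values in $[0,1]$, and satisfies $\nabla_e\lambda\ge\eta\lambda(\bar e)+\theta$. In particular, $\lambda(\bar e)>0$.

Let $\omega=\langle g,V_J(\bar e)\rangle+U$ modulo one. It is uniform and independent of $g$. Let $\Xi(t)=\int_0^t(\chi-\bar\chi)$, which is periodic and bounded by one in absolute value. Put
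$$Y=f(\bar e)-\bar\chi=\Xi'(\omega),\qquad W=\lambda(\bar e)Y-\langle g,n\rangle\,\Xi(\omega).$$

For $x\in J$, write $a=V_J(x)-V_J(\bar e)$, so that $f(x)=\chi(\omega+\langle g,a\rangle)$. Integration by parts, first in $g$ and then in $\omega$, gives
$$\mathbb E\big[\langle g,n\rangle\Xi(\omega)f(x)\big]=\langle n,a\rangle\,\mathbb E\big[\Xi(\omega)\chi'(\omega+\langle g,a\rangle)\big]=-\langle n,a\rangle\,\mathbb E[Yf(x)].$$
Consequently,
$$\mathbb E[Wf(x)]=\lambda(x)\operatorname{Cov}\big(f(\bar e),f(x)\big)\le\nu\lambda(x),$$
with equality at $x=\bar e$. The inequality uses $\lambda(x)\ge0$.

Let $M_0=\nabla_eu_{I_0(e)}$. Lemma EC.2(a) and optional stopping for $\lambda$ give $\mathbb E[WM_0]\ge\nu\nabla_e\lambda$. Hence
$$\lambda(\bar e)\,\mathbb E[YM_0]\ge\nu\big(\eta\lambda(\bar e)+\theta\big)-\Lambda^{-5}\|M_0\|.\tag{EC.7}$$

*Step 3: local sets.* Let $j$ be the number of indices $i\in\{1,\ldots,m\}$ with $c_i\le\Lambda^{-4}$. Then
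$$\sum_{j\text{-blocks }I}h_I^F\le\Lambda^6C.\tag{EC.8}$$
For $j<m$, this follows from Lemma EC.2(c), since $c_{j+1}>\Lambda^{-4}>c_0$. For $j=m$, it follows from $h_I^F\le\psi_I/z$ and (4).

For each $e\in F$, put $M=\nabla_eu_{I_j(e)}$. Then $M_0-M=\sum_{i<j}\nabla_ed_{I_i(e)}$. We divide the alternatives into three cases.

*Case 1: $\|\nabla_ed_{I_i(e)}\|\ge\mu\Lambda^{-3}$ for some $i<j$.* Consider the alternatives with one fixed such $i$. We have $2c_{i+1}\ge\mu\Lambda^{-3}$, so $c_{i+1}>c_0$. Apply Lemma EC.1 to $\Lambda^3d_I/\mu$ in every $i$-block. The sample is $b$-bounded in each block, with $b=\Lambda^4c_{i+1}/\mu\le1/\mu$. By Lemma EC.2(c), it is $(i,b,\Lambda^6C/\mu)$-local.

*Case 2: $\|M\|\ge\Lambda\mu$.* Since $\|u_I\|\le1$, we can apply Lemma EC.1 to $u_I/(\Lambda\mu)$ in every $j$-block. By (EC.8), the sample is $(j,1/\mu,\Lambda^6C/\mu)$-local.

In both cases, the size condition of Lemma EC.1 holds because $1/\mu\le2k\le2T$.

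*Case 3: neither condition holds.* Then $\|M_0-M\|\le L\mu\Lambda^{-3}$ and $\|M_0\|\le2\Lambda\mu\le4\Lambda^3\theta$. By (EC.5), the subtracted term in (EC.7) is at most $\nu\theta/2$. Dividing by $\lambda(\bar e)\in(0,1]$ gives $\mathbb E[YM_0]\ge\nu\mu$. It follows that
$$\mathbb E[YM]\ge(1-1/\Lambda)\nu\mu\ge(1-4/\Lambda)\bar\chi\mu .$$

Every value of $u_I$ has mean $\bar\chi$, so $\mathbb EM=0$. Put $\mu'=(1-5/\Lambda)\mu$. Since $0\le f(\bar e)\le1$, the Cauchy–Schwarz inequality gives
$$\mathbb E[YM]=\mathbb E[f(\bar e)M]\le\mu'\bar\chi+\|M\|\Pr(M>\mu')^{1/2}.$$
With $\|M\|<\Lambda\mu$, the last two displays imply $\Pr(M>\mu')\ge\Lambda^{-6}$.

Now draw $(g,U)$. Each $u_I$ becomes a real harmonic function with values in $[0,1]$. Keep the alternatives with $M>\mu'$. They are $(1/\mu')$-bounded in every $j$-block. By (EC.8), the sample is $(j,1/\mu',2\Lambda^6C/\mu)$-local.

*Step 4: combination.* Choose uniformly among Case 2, Case 3, and the possible values of $i$ in Case 1. Including the choice of profile, we obtain a local subset of $\{e:z_e\ge z\}$ at rate $\Lambda^{-O(1)}$.

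Its blockwise bound is at most $1/\mu'\le(1+7/\Lambda)k$. By (EC.6), its third parameter can be taken to be $8\Lambda^{25}k/z$. Lemma EC.3 with $B=(1+7/\Lambda)k$ returns a $(1+11/\Lambda)k$-bounded subset at overall rate $\Lambda^{-O(1)}z$. $\square$

### B.3. Analysis of the algorithm

*Proof of Theorem 1.* The first two steps of Algorithm 1 return $\delta$-safe sets. The third returns a set with loss at most
$$(1+1/\Lambda)\ell_0\,(1+11/\Lambda)k\le(1+\varepsilon)\delta .$$

An optimal set contains no discarded alternative. If at least half its weight has $\ell(e)<\delta/T$, the first step proves the weight bound. Otherwise, one of at most $\Lambda^2$ loss classes contains a $k$-bounded set of weight at least $\mathrm{OPT}(\delta)/(2\Lambda^2)$. By Proposition 2, one program has value $Z\ge\mathrm{OPT}(\delta)/(2\Lambda^7)$.

If alternatives with $z_e<1/T$ contribute at least $Z/2$, the second step has expected weight at least $Z/2$. Otherwise, alternatives with $z_e\ge1/T$ contribute at least $Z/2$. For each of them, the third step selects this program and a value $z\le z_e<2z$ with probability $\Lambda^{-O(1)}$. Proposition 3 then gives expected weight at least $\Lambda^{-O(1)}Z$.

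Finally, $\Lambda=O(2^{\sqrt{\log T}}/\varepsilon)$. The algorithm solves one semidefinite program of polynomial size and performs polynomially many backward recursions and norm evaluations. $\square$

## Appendix C: Proofs of the Complexity Limits

### C.1. Matching hardness

*Proof of Theorem 2.* We nest an independent-set instance across $r$ time scales.

Feige (1998) shows that it is NP-hard to distinguish satisfiable 3-CNF formulas with five occurrences per variable from those in which every assignment violates a fixed fraction of the clauses. The usual graph on literal occurrences has degree at most six. There are thus constants $0<a'<a<1$ for which the following is NP-hard. Given an $N$-vertex graph of degree at most six, distinguish independence number at least $aN$ from independence number at most $a'N$.

Color the graph properly with colors $1,\ldots,7$. Fix $r\ge1$ and set
$$C=(a/a')^r,\qquad \beta=\frac{(a')^r}{r+2},\qquad R=\lceil72rC/\beta\rceil,\qquad K=\lceil6CR/\beta^2\rceil .$$
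Then $K=2^{O(r)}$.

*Baseline transitions.* A level-0 gadget is a *decision state* $x$ followed by an exit state $x^+$. A level-$j$ gadget has an entry and an exit. For each vertex of color $c$, it contains $K^{7-c}$ *lines*. Each line consists of $K^{7+c}$ level-$(j-1)$ gadgets in series and ends at the exit. The entry moves to the start of each line with probability $1/(NK^7)$, and to the exit with the remaining probability.

The MDP is a series of $K^7$ level-$r$ gadgets. These transitions have reward zero and define $\pi$.

Within a gadget, every vertex owns the same number of decision states. From the first state, $\pi$ visits all decision states with equal probability. From the start of a level-$j$ line of color $c$, it visits $n_{j,c}=K^{7j+c}$ decision states of that line in expectation. For the whole MDP, the corresponding number is $n=K^{7r+7}$.

From any state of a level-$j$ gadget, the expected number of its decision states still to be visited is at most
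$$1+\sum_{i=1}^jn_{i,7}\le2K^{7j+7}.$$
Thus $\pi$ visits at most $3n$ decision states in expectation from any state.

The displayed bound also holds for earlier visits within a gadget, conditional on visiting a given decision state $y$. Let $G(x,y)$ be the probability that $\pi$ reaches $y$ from $x^+$. Because visit probabilities are equal, $G(x,y)$ is also the probability of an earlier visit to $x$ given a visit to $y$. Summing over the decision states $x$ in the level-$j$ line of $y$ gives
$$\sum_xG(x,y)\le n_{j,c}+2K^{7j}\le2n_{j,c}.\tag{EC.9}$$

*Alternatives.* Each decision state $x$ has one alternative, with reward $-1$. We identify the alternative with $x$. Let $v_j(x)$ be the vertex that owns the level-$j$ line containing $x$. If its color is $c$, put $p_j(x)=1/(Rn_{j,c})$.

For each $j$ and each neighbor $v'$ of $v_j(x)$ with a larger color, the alternative makes a *transfer* with probability $p_j(x)$. The transfer leads to the start of a uniformly random line of $v'$ in the same level-$j$ gadget. The total transfer probability is at most $6r/R\le1$. With the remaining probability, the alternative leads to $x^+$.

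Schedule the lines of each gadget in order of color, with lines of one color running in parallel. Insert one-action waiting states wherever a transition skips epochs. The horizon is $K^{O(r)}=2^{O(r^2)}$, and the size is polynomial in $N$ for fixed $r$. We have $V^\star=0$, and $\pi$ is the unique optimal policy. Set $\delta=3n$.

*Large independent set.* Let $F$ contain the decision states whose vertices $v_1(x),\ldots,v_r(x)$ all lie in an independent set of size at least $aN$. It contains at least a fraction $a^r$ of the decision states.

Let $\rho(s)\le3n$ be the expected number of states of $F$ visited by $\pi$ from $s$. For $x\in F$, we have $\rho(x)=1+\rho(x^+)$. Every transfer from $x$ enters a line containing no state of $F$. The value of $\rho$ there equals its value at that gadget's exit, which is at most $\rho(x^+)$. Thus $\rho$ dominates the solution of (1), and $F$ is $\delta$-safe.

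*No large independent set.* Let $F$ be $C\delta$-safe, with loss function $\rho$. For a decision state, put $g(x)=\rho(x)-\rho(x^+)\ge0$. The loss at the first state is $n$ times the average of $g$ over decision states. That average is therefore at most $3C$.

Let $\bar g_j(x,v')$ be the average of $g$ over the decision states owned by $v'$ in the level-$j$ gadget of $x$. If $v'$ has color $c'$, the average loss at the starts of its lines exceeds the loss at the gadget's exit by $n_{j,c'}\bar g_j(x,v')$. The loss at $x^+$ exceeds the loss at that exit by $\sum_yG(x,y)g(y)$, summed over the level-$j$ line of $x$. For $x\in F$, recursion (1) gives
$$g(x)\ge1+\frac KR\sum_j\sum_{v'}\bar g_j(x,v')-D(x),\qquad D(x)=6\sum_jp_j(x)\sum_yG(x,y)g(y).\tag{EC.10}$$
Here $v'$ ranges over the neighbors of $v_j(x)$ with larger color.

By (EC.9), the average of $D$ is at most $36rC/R\le\beta/2$. Remove from $F$ the states with $D(x)>1/2$, and call the remainder $F'$. This removes at most a fraction $\beta$ of all decision states.

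Call a vertex *dense* in a gadget if at least a fraction $\beta$ of its decision states there belong to $F'$. We divide $F'$ into three groups, measuring each as a fraction of all decision states.

- The states for which some $v_j(x)$ is not dense form a fraction at most $r\beta$.
- If some $v_j(x)$ has a dense neighbor of larger color, (EC.10) gives $g(x)\ge K\beta/(2R)$. These states form a fraction at most $6CR/(K\beta)\le\beta$.
- In each gadget, the dense vertices with no dense neighbor of larger color form an independent set. Every remaining state belongs to such a vertex at every level. These states form a fraction at most $(a')^r$.

Hence $F$ contains at most a fraction $(a')^r+(r+2)\beta=2(a')^r$ of the decision states.

Let $w$ be $a^r$ times the number of decision states. The two cases give $\mathrm{OPT}(\delta)\ge w$ and $\mathrm{OPT}(C\delta)\le2w/C$, respectively. Given $T$, choose $r=\Theta(\sqrt{\log T})$ so that the construction fits, and pad the horizon with waiting states. For a suitable $c_2>0$ and all large $T$, we have $2^{c_2\sqrt{\log T}}\le C/3$. $\square$

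### C.2. Role of the hypotheses

*Proof of Proposition 4.* We use independent sets for the first two parts and projection games for the third.

*Parts (i) and (ii).* For every $\zeta>0$, approximating the independence number $\iota$ of an $N$-vertex graph within $N^{1-\zeta}$ is NP-hard (Zuckerman 2007). Adding a universal vertex lets us assume that no vertex is isolated.

Take $T=N$, $\delta=1$, and one state $(v,t)$ for each vertex and epoch. Policy $\pi$ stays at $v$ with reward zero. The alternative has reward $-1$ and moves to a neighbor. In (i), the neighbor is uniform. In (ii), each neighbor's probability has interval $[0,1]$. Offering the alternative at all epochs on a largest independent set is $1$-safe. Thus $\mathrm{OPT}(1)\ge T\iota$.

Draw an arc from $(v,t)$ to $(v',t')$ when $v$ and $v'$ are adjacent and $t<t'$. In a set without arcs, the vertices occurring at two or more epochs are independent. Such a set has at most $T\iota+N\le2T\iota$ elements.

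In (i), any arc within $F$ gives loss above one, so a $1$-safe set has size at most $2T\iota$. In (ii), a path through $q$ elements of $F$ gives loss $q$ under some model. Classifying elements by their longest outgoing path splits a $C$-safe set into at most $C$ sets without arcs. Its size is at most $2CT\iota$. Either task would approximate $\iota$ within $2N^{1-\zeta}$.

*Part (iii).* Put $q=\lfloor T/3\rfloor$. A projection game has a bipartite graph, a label set on each side, and a map $\varphi_{uv}$ from left labels to right labels on each edge. Its value is the largest fraction of edges whose labels agree under these maps. For suitable fixed label sets, it is NP-hard to distinguish value one from value at most $1/q$ on biregular graphs (Raz 1998, Feige 1998).

The MDP has $q$ rounds of three epochs, padded to horizon $T$. In each round, a hub moves to a uniform left vertex $u$, where the action is a label $a$. The process then moves to a *leaf* $(v,x)$. Here $v$ is a uniform neighbor of $u$, and $x$ is a sign vector indexed by the right labels, uniform subject to $x_{\varphi_{uv}(a)}=1$.

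Each leaf has one zero-reward action and $n$ costly actions of reward $-1$, all leading to the next round. Every other reward is zero. Let $n$ be the total number of zero-reward state-action pairs, let $Q$ be the number of leaves per round, and set $\delta=1$.

Suppose the value is one. Recommend only the satisfying left labels. Offer all costly actions at the leaves with $x_{b(v)}=-1$, where $b(v)$ is the satisfying label of $v$. No compliant policy enters these leaves. The recommendation is $1$-safe and has at least $qQn/2$ actions.

Suppose the value is at most $1/q$, and take any $C$-safe policy. In each round, fix one recommended label for every $u$. Let $p_v(b)$ be the fraction of neighbors of $v$ whose labels project to $b$. Relative to the uniform distribution, the leaf distribution has density $1+\sum_bp_v(b)x_b$. The variance of this density is $\mathbb E_v\sum_bp_v(b)^2\le1/q$.

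If costly actions are offered at a fraction $f_i$ of the leaves in round $i$, those leaves are reached with probability at least
$$f_i-\sqrt{f_i/q}\ge(f_i-1/q)/2 .$$
Safety gives $\sum_if_i\le2C+1$. The policy therefore has at most $(2C+1)Qn+n\le4CQn$ actions. Since $\alpha C\le T/30<q/8$, the stated task distinguishes the two cases. $\square$
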